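\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rk}{Remark}
\newtheorem{Cc}{Corollary}
\newtheorem{Not}{Notation}
\newtheorem{Asmpt}{Assumption}

\newcommand{\dx}{\Delta x}
\newcommand{\dt}{\Delta t}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Loss of mesh-uniform $L^2$ input-to-state stability for the superbee scheme at Courant numbers $1/3$, $1/2$ and $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flux-limited discretisations of linear hyperbolic systems of balance laws with boundary feedback and additive disturbances are considered. The first-order upwind scheme is known to be input-to-state stable (ISS) in the $L^2$-norm under Lyapunov conditions. We show that this property does not extend to all second-order total variation diminishing schemes. Suppose that, on some subinterval, the source matrix is Lipschitz and one characteristic speed is simple and constant, with Courant number $1/3$, $1/2$ or $2/3$. Then the $L^2$ ISS gain of the superbee scheme is at least $c\,\dx^{-1/6}|\log\dx|^{-5/3}$ on all fine meshes, for every feedback matrix. The same holds for every limiter in Sweby's one-parameter family except minmod. In the opposite direction, concave limiters such as minmod, van Leer and monotonised central inherit the continuous ISS-Lyapunov inequality on fine meshes, for non-uniform coefficients and any CFL number below one. The results are applied to a $2\times2$ test problem and to the linearised Saint-Venant equations.
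\end{abstract}

\noindent AMS: 65M08, 65M12, 93D25, 35L50

\section{Introduction}\label{sec:intro}

The subject of this paper is the numerical approximation of the $k\times k$ system
\begin{equation}\label{eq:pde}
\partial_tW+\Lambda(x)\partial_xW+\Pi(x)W=\Psi(x,t),\qquad x\in[0,l],\quad t\ge0 .
\end{equation}
Here $\Psi$ is an additive disturbance and $\Lambda=\diag\{\lambda_1,\dots,\lambda_k\}=\diag\{\Lambda^+,-\Lambda^-\}$, where $\Lambda^\pm$ are diagonal with positive diagonal entries. The state $W=(w_1,\dots,w_k)^\top$ is split accordingly into $W^+$ and $W^-$. Initial data are given, and a matrix $K\in\R^{k\times k}$ closes the loop through
\begin{equation}\label{eq:bc}
\begin{bmatrix}W^+(0,t)\\W^-(l,t)\end{bmatrix}=K\begin{bmatrix}W^+(l,t)\\W^-(0,t)\end{bmatrix}.
\end{equation}

Banda and Weldegiyorgis \cite{BW} discretised such systems by the first-order upwind scheme with a split source term. With a weighted $L^2$-Lyapunov function they proved discrete input-to-state stability (ISS), with constants that are explicit in the weights. They proposed the study of more accurate finite volume methods, since numerical viscosity may influence the observed decay.

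Our main purpose is to prove a lower bound which limits such an extension. The standard way of removing numerical viscosity without creating oscillations is a total variation diminishing (TVD) flux limiter. Sweby's family of limiters \cite{Sweby} has a parameter $\beta\in[1,2]$, and runs from minmod ($\beta=1$) to Roe's superbee ($\beta=2$) \cite{Roe}. Suppose that, on some subinterval, $\Pi$ is Lipschitz and one speed is simple and constant, with Courant number $1/3$, $1/2$ or $2/3$. We prove that for every $\beta\in(1,2]$, every $K$ and all fine meshes, the gain from $\sup_t\|\Psi\|_{L^2}$ to $\|W\|_{L^2}$ is at least
\[
c\,\dx^{-1/6}\,|\log\dx|^{-5/3}.
\]
Hence no discrete $L^2$ ISS-Lyapunov function with mesh-independent constants exists, whatever its form. A second purpose is to show that the obstruction comes from the shape of the limiter. For concave limiters and CFL numbers below one, the Lyapunov conditions for the continuous system imply ISS uniformly on fine meshes.

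Weighted $L^2$-Lyapunov functions for \eqref{eq:pde}--\eqref{eq:bc} are treated in \cite{BC}, and ISS-Lyapunov functions in \cite{PM}. Discrete counterparts were developed in \cite{BH,GS,BW,BWvisc,WB}, in each case for first-order schemes. For a second-order scheme, stability domains of the feedback parameter have recently been explored computationally in \cite{BCHL}.

The quadratic stability of limiters has been studied separately, for advection without feedback. Limiters bounded by one, such as minmod, do not increase the unweighted $\ell^2$-norm \cite[Lemma~3]{DKL}, and a two-dimensional theory for constant coefficients is given in \cite{Despres}. It is also well known from computations that superbee squares off smooth profiles \cite[Chapter~6]{LeVeque}. The study of its non-spreading profiles goes back to Roe and Baines \cite{RB}. Exact profiles and long-time dynamics of the more compressive limited downwind scheme are analysed in \cite{DL,AG}. A transient increase of the $L^2$-norm does not, however, contradict ISS, which allows an arbitrary constant. To our knowledge, unbounded $L^2$ amplification by the superbee scheme has not been proved before.

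Section~\ref{sec:pos} introduces the schemes and treats concave limiters. Section~\ref{sec:neg} contains the main result. Its proof joins exact travelling corners of the scheme to eigenfunctions of the third derivative. The outcome is a pulse which grows exponentially, although it needs appreciable forcing on only a vanishing fraction of its width. In Section~\ref{sec:app} both theorems are applied to the examples of \cite{BW}.

\section{Flux-limited boundary feedback and ISS}\label{sec:pos}

This section fixes the scheme and the notion of stability, and then proves the stability theorem. Let $\dx=l/J$, $x_j=(j+\frac12)\dx$ and $t^n=n\dt$.

\begin{Not}
For a grid function $W=(w_{i,j})$, $0\le j\le J-1$, let $|W|_p$ be the $\ell^p$-norm of all its entries, and let $\|W\|_p=\dx^{1/p}|W|_p$. The letters $c$ and $C$ denote positive constants which may change from line to line. They, and the constants in $O(\cdot)$, do not depend on the mesh, the time level or the solution.
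\end{Not}

The following assumption is in force throughout.

\begin{Asmpt}\label{as:1}
The speeds are of class $C^1$ and do not vanish in a neighbourhood of $[0,l]$, and $\Pi$ is continuous. The ratio $\rho=\dt/\dx$ is fixed, and $\mathrm{CFL}:=\rho\max_i\max_{[0,l]}|\lambda_i|\le1$.
\end{Asmpt}

A limiter $\phi$ defines the slope function $S(a,b)=b\,\phi(a/b)$, with $S(a,0)=0$. For a component $w=w_i$ with $\lambda_i>0$, set
\[
\nu_j=\rho\lambda_i(x_{j-1}),\qquad d_j=w_j-w_{j-1},\qquad s_j=S(d_j,d_{j+1})\quad(0\le j\le J-2),\qquad s_{-1}=s_{J-1}=0 .
\]
The transport step is the usual flux-limited step \cite{Sweby,LeVeque},
\begin{equation}\label{eq:step}
\widehat w_j=w_j-\nu_jd_j-\tfrac12\nu_j(1-\nu_j)(s_j-s_{j-1}),\qquad 0\le j\le J-1 .
\end{equation}
For $\lambda_i<0$ we use its mirror image under $j\mapsto J-1-j$, with $\nu_j=\rho|\lambda_i(x_{j+1})|$. As in \cite{BW}, the ghost values are
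\begin{equation}\label{eq:ghost}
\begin{bmatrix}W^+_{-1}\\W^-_J\end{bmatrix}=K\begin{bmatrix}W^+_{J-1}\\W^-_0\end{bmatrix}.
\end{equation}
Write $\mathcal TW=\widehat W$ and $\Pi_j=\Pi(x_j)$. The complete scheme is
\begin{equation}\label{eq:scheme}
W_j^{n+1}=(I-\dt\,\Pi_j)\bigl((\mathcal TW^n)_j+\dt\,\Psi_j^n\bigr).
\end{equation}
For $S=0$ this is the scheme of \cite{BW}. Sweby's family is given, for $1\le\beta\le2$, by
\begin{equation}\label{eq:sweby}
S_\beta(a,b)=\begin{cases}\sgn(a)\min\bigl\{\beta\min(|a|,|b|),\ \max(|a|,|b|)\bigr\},&ab>0,\\0,&ab\le0 .\end{cases}
\end{equation}
For a constant speed, each $S_\beta$ gives an interior transport step which is TVD and formally second-order accurate away from extrema.

\begin{Def}[Mesh-uniform ISS]
The scheme is mesh-uniformly ISS in $L^p$ if there are $C,\eta>0$ such that, for all sufficiently small $\dx$ and all data and disturbances,
\[
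\|W^n\|_p\le Ce^{-\eta t^n}\|W^0\|_p+C\max_{0\le s<n}\|\Psi^s\|_p,\qquad n\ge1 .
\]
\end{Def}

\begin{Def}[Gain]
For $T>0$, the gain of the scheme is
\[
G_p(\dx,T)=\sup\bigl\{\|W^n\|_p:\ W^0=0,\ t^n\le T,\ \|\Psi^s\|_p\le1\text{ for all }s\bigr\}.
\]
\end{Def}

Mesh-uniform ISS implies that $G_p(\dx,T)$ stays bounded as $\dx\to0$. In the rest of this section we consider slope functions for which there is $\theta\in[0,1]$ with
\begin{equation}\label{eq:quad}
S(a,b)^2\le\theta a^2+(1-\theta)b^2\qquad\text{for all }a,b\in\R .
\end{equation}

\begin{Rk}
Call $\phi$ a concave limiter if it vanishes on $(-\infty,0]$, is non-negative and concave on $[0,\infty)$, and satisfies $\phi(1)=1$. A supporting line at $1$ gives $0\le\phi(r)\le\theta r+1-\theta$ for $r\ge0$, which forces $\theta\in[0,1]$. Then \eqref{eq:quad} follows from the convexity of the square. The minmod, van Leer, monotonised central and Koren limiters are concave.
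\end{Rk}

\begin{Lem}\label{lem:energy}
Assume \eqref{eq:quad}. Let $\nu_j$ lie in a fixed compact subset of $(0,1)$ and $\alpha_j$ in a fixed compact subset of $(0,\infty)$, and let both sequences have increments $O(\dx)$. Put
\[
\mathcal D=d_0^2+d_{J-1}^2+\sum_{j=0}^{J-2}(d_{j+1}-d_j)^2 .
\]
Then the step \eqref{eq:step} satisfies
\begin{align}
\sum_{j=0}^{J-1}\alpha_j\widehat w_j^{\,2}&\le\sum_{j=0}^{J-1}\alpha_j\bigl((1-\nu_j)w_j^2+\nu_jw_{j-1}^2\bigr)-c\,\mathcal D+C\dx\bigl(|w|_2|d|_2+|d|_2^2\bigr),\label{eq:energy}\\
|d|_2^2&\le\mathcal D+2\,\mathcal D^{1/2}|w|_2 .\label{eq:interp}
\end{align}
\end{Lem}

\begin{proof}
Let $\kappa_j=\nu_j(1-\nu_j)$ and $v_j=w_j-\nu_jd_j=w_{j-1}+(1-\nu_j)d_j$, and put
\[
e_j=\nu_j(s_j-d_j)^2+(1-\nu_j)(s_{j-1}-d_j)^2 .
\]
Direct expansion gives
\begin{align*}
v_j^2&=(1-\nu_j)w_j^2+\nu_jw_{j-1}^2-\kappa_jd_j^2,\\
v_j(s_j-s_{j-1})&=w_js_j-w_{j-1}s_{j-1}-\tfrac12\bigl(d_j^2+\nu_js_j^2+(1-\nu_j)s_{j-1}^2-e_j\bigr).
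\end{align*}
Moreover $\kappa_j(s_j-s_{j-1})^2\le e_j$, because $\nu a^2+(1-\nu)b^2-\nu(1-\nu)(a-b)^2=(\nu a+(1-\nu)b)^2$. Squaring $\widehat w_j=v_j-\frac12\kappa_j(s_j-s_{j-1})$, we obtain
\begin{align*}
\widehat w_j^{\,2}\le{}&(1-\nu_j)w_j^2+\nu_jw_{j-1}^2-\kappa_j(w_js_j-w_{j-1}s_{j-1})\\
&+\frac{\kappa_j}2\bigl(\nu_js_j^2+(1-\nu_j)s_{j-1}^2-d_j^2\bigr)-\frac{\kappa_j}4e_j .
\end{align*}
Multiply by $\alpha_j$ and sum, using $s_{-1}=s_{J-1}=0$. By \eqref{eq:quad}, $|s|_2\le|d|_2$. After summation by parts, the terms $w_js_j$ therefore contribute $O(\dx|w|_2|d|_2)$. Again by \eqref{eq:quad},
\[
\sum_{j=0}^{J-1}\alpha_j\kappa_j\bigl(\nu_js_j^2+(1-\nu_j)s_{j-1}^2\bigr)=\sum_{j=0}^{J-2}\bigl(\alpha_j\kappa_j+O(\dx)\bigr)s_j^2\le\sum_{j=0}^{J-1}\alpha_j\kappa_jd_j^2+C\dx|d|_2^2 .
\]
Finally $\sum_je_j\ge c\,\mathcal D$, since $(s_j-d_j)^2+(s_j-d_{j+1})^2\ge\frac12(d_{j+1}-d_j)^2$. This proves \eqref{eq:energy}.

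Inequality \eqref{eq:interp} follows by the Cauchy--Schwarz inequality from
\[
|d|_2^2=d_0^2-d_0w_0+d_{J-1}w_{J-1}-\sum_{j=0}^{J-2}(d_{j+1}-d_j)w_j .\qedhere
\]
\end{proof}

Let $P=\diag\{P^{(1)},\dots,P^{(k)}\}=\diag\{P^+,P^-\}$ be a positive $C^1$ weight on $[0,l]$. Define diagonal matrices $P_j=P(x_j)+O(\dx)$ and a norm by
\[
P_j^{(i)}=\frac{(\lambda_iP^{(i)})(x_{j\mp1/2})}{\lambda_i(x_{j\mp1})}\quad\text{for }\pm\lambda_i>0,\qquad\|W\|_P^2=\dx\sum_{j=0}^{J-1}W_j^\top P_jW_j .
\]

\begin{Thm}[Stability]\label{thm:pos}
Assume \eqref{eq:quad} and $\mathrm{CFL}<1$. Suppose that, for some $\xi,\eta>0$, the matrix
\begin{equation}\label{eq:H1}
-(\Lambda P)'+\Pi^\top P+P\Pi-(\xi+\eta)P
\end{equation}
is positive definite on $[0,l]$, and that
\begin{equation}\label{eq:H2}
\begin{bmatrix}(\Lambda^+P^+)(l)&0\\0&(\Lambda^-P^-)(0)\end{bmatrix}-K^\top\begin{bmatrix}(\Lambda^+P^+)(0)&0\\0&(\Lambda^-P^-)(l)\end{bmatrix}K
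\end{equation}
is positive semi-definite. Then, for all sufficiently small $\dx$, the function $\mathcal L^n=\|W^n\|_P^2$ satisfies
\begin{equation}\label{eq:lyap}
\frac{\mathcal L^{n+1}-\mathcal L^n}{\dt}\le-\eta\mathcal L^n+\Bigl(\frac1\xi+C\dx\Bigr)\|\Psi^n\|_P^2 .
\end{equation}
In particular, the scheme is mesh-uniformly ISS in $L^2$.
\end{Thm}

These are the usual conditions for the continuous system. The sign of $(\Lambda^-P^-)(l)$ in \eqref{eq:H2} agrees with the discrete condition in \cite[Theorem~2]{BW}. The opposite sign is printed in \cite[Theorem~1]{BW}.

\begin{proof}
Write $W=W^n$ and $\widehat W=\mathcal TW$. Apply Lemma~\ref{lem:energy}, or its mirror image, to each component with $\alpha_j=P_j^{(i)}$. For $\lambda_i>0$ and $g=\lambda_iP^{(i)}$ we have $\alpha_j\nu_j=\rho g(x_{j-1/2})$. Hence
\[
\sum_j\alpha_j\nu_j(w_{j-1}^2-w_j^2)=\rho\bigl(g(0)w_{-1}^2-g(l)w_{J-1}^2\bigr)+\dt\sum_j\bigl(g'(x_j)+o(1)\bigr)w_j^2,
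\]
where $o(1)$ is uniform in $j$ as $\dx\to0$. For $\lambda_i<0$ the interior term has the same form, and the boundary term is $\rho(|g(l)|w_J^2-|g(0)|w_0^2)$. By \eqref{eq:ghost} and \eqref{eq:H2}, the sum of all the boundary terms is non-positive.

Let $d$ now collect the differences of all components, and let $\mathcal D$ be summed over the components. By \eqref{eq:ghost} and \eqref{eq:quad},
\[
|\widehat W-W|_2\le C|d|_2,\qquad|d|_2+\mathcal D^{1/2}\le C|W|_2 .
\]
Let $B$ be multiplication by $I-\dt\,\Pi_j$. We expand $\|B\widehat W\|_P^2$ and replace $\widehat W$ by $W$ in the terms containing $\Pi_j$. This gives
\begin{align*}
\frac{\|B\widehat W\|_P^2-\|W\|_P^2}{\dx}\le{}&\dt\sum_jW_j^\top\bigl((\Lambda P)'-\Pi^\top P-P\Pi\bigr)(x_j)\,W_j\\
&-c\,\mathcal D+C\dx|W|_2|d|_2+o(\dx)|W|_2^2 .
\end{align*}
By \eqref{eq:interp} and Young's inequality,
\[
C\dx|W|_2|d|_2\le C\dx\,\mathcal D^{1/4}|W|_2^{3/2}\le c\,\mathcal D+C\dx^{4/3}|W|_2^2 .
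\]
Since \eqref{eq:H1} is uniformly positive definite, $\|B\widehat W\|_P^2\le(1-(\xi+\eta)\dt)\mathcal L^n$ on fine meshes. As in \cite{BW}, the disturbance is separated by Young's inequality:
\[
\mathcal L^{n+1}\le(1+\xi\dt)\|B\widehat W\|_P^2+\dt\Bigl(\frac1\xi+\dt\Bigr)\|B\Psi^n\|_P^2 .
\]
This proves \eqref{eq:lyap}. Iteration yields
\[
\mathcal L^n\le e^{-\eta t^n}\mathcal L^0+\frac1\eta\Bigl(\frac1\xi+C\dx\Bigr)\max_{s<n}\|\Psi^s\|_P^2,
\]
and $\|\cdot\|_P$ is equivalent to $\|\cdot\|_2$ uniformly in the mesh.
\end{proof}

\section{Compressive limiters and loss of ISS}\label{sec:neg}

In this section $S=S_\beta$ with $1<\beta\le2$. We first construct a growing pulse for scalar advection, with lengths measured in cells, and then place it in the system.

For a function $u$ of one variable and $0<\nu\le1$, put
\[
\nabla u(y)=u(y)-u(y-1),\qquad s(y)=S_\beta\bigl(\nabla u(y),\nabla u(y+1)\bigr),\qquad\kappa=\nu(1-\nu),
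\]
and
\[
T_\nu u(y)=u(y)-\nu\nabla u(y)-\frac\kappa2\bigl(s(y)-s(y-1)\bigr),\qquad D_\nu u(y)=T_\nu u(y+\nu)-u(y).
\]
Thus $D_\nu u$ is the change of the profile in one step, seen from the frame that moves with the exact speed.

\begin{Prop}\label{prop:basic}
The following properties hold.
\begin{itemize}
\item[a)] $T_\nu(au+b)=aT_\nu u+b$ for all $a,b\in\R$, and $D_\nu u=0$ if $u$ is affine.
\item[b)] $T_\nu u(y)$ and $D_\nu u(y)$ are Lipschitz functions, uniformly in $\nu$, of at most five values of $u$ in $[y-2,y+2]$.
\item[c)] If $\nu<1$ and $\check u(y)=u(-y)$, then $D_\nu\check u(y)=D_{1-\nu}u(-y)$.
\item[d)] Let $u\in C^3[y-2,y+2]$ and $a_z=\nabla u(y+\nu+z)\ne0$ for $z=-1,0,1$. If $a_{-1}/a_0$ and $a_0/a_1$ lie in $[1,\beta]$, then for some $\zeta\in[y-2,y+2]$,
\[
D_\nu u(y)=\gamma_\nu u'''(\zeta),\qquad\gamma_\nu:=\tfrac16\nu(1-\nu)(2-\nu).
\]
\end{itemize}
\end{Prop}

\begin{proof}
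The function $S_\beta$ is Lipschitz and symmetric, and $S_\beta(ta,tb)=tS_\beta(a,b)$ for all real $t$. This gives a) and b). It also shows that the slope of $\check u$ at $y$ is $-s(-y)$. Hence $T_\nu\check u(y)=T_{1-\nu}u(1-y)$, which is c).

In d) we have $s(y+\nu)=a_0$ and $s(y+\nu-1)=a_{-1}$. Therefore $T_\nu u(y+\nu)$ is the value at $y$ of the quadratic which interpolates $u$ at $y+\nu$, $y+\nu-1$ and $y+\nu-2$. The claim is the interpolation error formula.
\end{proof}

Part d) suggests that a decreasing convex profile grows if its third derivative is a positive multiple of itself. The next lemma supplies such a profile.

\begin{Lem}[A growing arc]\label{lem:arc}
There are $\omega>0$, $\chi\in(0,1)$ and $Y\in C^\infty[0,1]$ such that
\[
Y'''=\omega Y,\qquad Y(0)=1,\quad Y''(0)=0,\qquad Y(1)=-\chi,\quad Y'(1)=Y''(1)=0,
\]
with $Y'<0$ on $[0,1)$ and $Y''>0$ on $(0,1)$. Moreover $|Y''(z)/Y'(z)|\le C/(1-z)$ on $[0,1)$.
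\end{Lem}

\begin{proof}
Let $V'''=-V$ with $V(0)=1$ and $V'(0)=V''(0)=0$. Then $V''(z)=-\int_0^zV$ is negative for small $z>0$. If it were negative for all $z>0$, then $V$ would tend to $-\infty$, and the same formula would eventually make $V''$ positive. So $V''$ has a first positive zero $a$.

On $[0,a]$ the function $V$ is strictly concave, and $V'<0$ on $(0,a]$. Thus $0=\int_0^aV>\frac a2(1+V(a))$, which gives $V(a)<-1$. Take
\[
Y(z)=\frac{V(a(1-z))}{V(a)},\qquad\omega=a^3,\qquad\chi=-\frac1{V(a)} .
\]
The last claim holds because the only zero of $Y'$ is $z=1$, and this zero has order exactly two.
\end{proof}

The arc is flat at its right end, but starts with a non-zero slope. To attach it to a plateau we need a corner which the scheme transports exactly. This is the only step that restricts the Courant number. Let
\[
\mathcal N=\{1/3,\ 1/2,\ 2/3\}.
\]
For $\nu\in\mathcal N$, let $q\in\{2,3\}$ be its denominator and put $\Gamma=q^{-1}\Z$. Both $D_\nu$ and $D_{1-\nu}$ act on functions on $\Gamma$.

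\begin{Lem}[An exact travelling corner]\label{lem:corner}
Let $1<\beta\le2$ and $\nu\in\mathcal N$. There are $\tau\in(0,1)$, $z_0>0$ and $Z:\Gamma\to(0,\infty)$ such that
\[
D_\nu Z=0,\qquad Z(y)=y+z_0\quad(y\ge0),\qquad Z(y)\le C\tau^{|y|}\quad(y\le0).
\]
\end{Lem}

\begin{proof}
Choose $\tau\in(0,1)$ such that
\begin{equation}\label{eq:tau}
\frac\beta4(1+\tau)^2=1\quad\text{if }q=2,\qquad\frac\beta9(1+\tau+\tau^2)^2=\nu\tau+1-\nu\quad\text{if }q=3 .
\end{equation}
This is possible because the left side is smaller than the right side at $\tau=0$, and larger at $\tau=1$. For $j\in\Z$ define
\[
f_j=\min\{1,\tau^{-j}\},\qquad F_j=q^{-2}\sum_{r<j}(j-r)f_r,\qquad Z(j/q)=F_{j+q}-F_j .
\]
Then $F_{j+1}-2F_j+F_{j-1}=q^{-2}f_j$. The function $Z$ is positive and has the stated decay. For $j\ge0$,
\[
Z\bigl((j+1)/q\bigr)-Z(j/q)=q^{-2}(f_{j+1}+\dots+f_{j+q})=1/q,
\]
so $Z(y)=y+Z(0)$ for $y\ge0$. Furthermore
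\[
\delta_j:=\nabla Z(j/q)=q^{-2}\sum_{|r|<q}(q-|r|)f_{j+r}
\]
is positive and non-decreasing in $j$. Hence $s(j/q)=\min\{\beta\delta_j,\delta_{j+q}\}$.

We have $T_\nu Z(j/q)=Q_j-Q_{j-q}$, where $Q_j=(1-\nu)F_{j+q}+\nu F_j-\frac\kappa2s(j/q)$. Thus $D_\nu Z=0$ will follow from $Q_j=F_{j+q-\nu q}$, that is, from
\begin{equation}\label{eq:want}
\min\{\beta\delta_j,\delta_{j+q}\}=M_j:=\frac2\kappa\bigl((1-\nu)F_{j+q}+\nu F_j-F_{j+q-\nu q}\bigr).
\end{equation}
In terms of second differences,
\[
M_j=f_{j+1}\quad\text{if }q=2,\qquad M_j=\nu f_{j+1}+(1-\nu)f_{j+2}\quad\text{if }q=3 .
\]
Since $f$ is non-decreasing, $M_j\le\delta_{j+q}$ for all $j$. For $q=3$ this follows from $\delta_{j+3}\ge\frac19f_{j+1}+\frac89f_{j+2}$. As $q\le3$, the following two cases cover all integers $j$.

\emph{Case $j\le1-q$.} Only values $f_r$ with $r\le0$ enter $\delta_j$ and $M_j$, so both are constant multiples of $\tau^{-j}$. Equation \eqref{eq:tau} says that $\beta\delta_{1-q}=M_{1-q}$. Hence $\beta\delta_j=M_j\le\delta_{j+q}$, which gives \eqref{eq:want}.

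\emph{Case $j\ge-1$.} Here $M_j=\delta_{j+q}=1$, so it suffices to check that $\beta\delta_{-1}\ge1$. For $q=2$ equality holds by \eqref{eq:tau}. For $q=3$ we use \eqref{eq:tau} and $\nu\tau+1-\nu\ge(1+2\tau)/3$ to get
\[
\beta\delta_{-1}\ge\frac{(3+3\tau+2\tau^2+\tau^3)(1+2\tau)}{3(1+\tau+\tau^2)^2}=1+\frac{3\tau-\tau^2-\tau^3-\tau^4}{3(1+\tau+\tau^2)^2}>1 .\qedhere
\]
\end{proof}

We now join corners and arcs into a pulse $U$. An approximate primitive $\Phi$ of $U$ is constructed at the same time, to deal with the coupling through $\Pi$.

\begin{Lem}[A growing pulse]\label{lem:pulse}
Let $1<\beta\le2$, $\nu\in\mathcal N$ and $1\le p<\infty$. Let $\sigma>0$ be sufficiently small and put $N=\sigma^{-1/3}$. There are a number $H\le CN\log N$ and functions $U,\Phi,E$ on $\Gamma$, vanishing for $|y|\ge H$, such that for all $y,z\in\Gamma$ with $|z|\le3$,
\begin{align}
|D_\nu U(y)-\sigma U(y)|&\le\sigma E(y),\label{eq:p1}\\
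|\Phi(y+z)-\Phi(y)-zU(y)|&\le E(y).\label{eq:p2}
\end{align}
On each coset of $\Z$ in $\Gamma$,
\begin{equation}\label{eq:p3}
cN^{1/p}\le|U|_p\le CN^{1/p},\qquad|\Phi|_p\le CN^2,\qquad|E|_p\le C(\log N)^{1/p}.
\end{equation}
The constants do not depend on $\sigma$.
\end{Lem}

\begin{proof}
\emph{Step 1: one arc.} Let $N_+=\lfloor(\gamma_\nu\omega/\sigma)^{1/3}\rfloor$. Then $N_+$ is comparable to $N$, and $\gamma_\nu\omega N_+^{-3}=\sigma(1+O(1/N))$. Extend $Y$ by the constant $-\chi$ to $[1,\infty)$, and put
\[
u(y)=Y\bigl(Z(y)/N_+\bigr),\qquad y\in\Gamma .
\]
Call $y$ \emph{regular} if $3\le y\le N_+-C_0$, where the constant $C_0>z_0+3$ is fixed below. We claim that
\begin{equation}\label{eq:onearc}
D_\nu u-\sigma u=O(\sigma/N)\quad\text{at regular points},\qquad D_\nu u=O(\sigma)\quad\text{at all other points}.
\end{equation}

Within distance $3$ of a regular point, $u$ is the restriction of the smooth, decreasing, convex function $Y((\,\cdot+z_0)/N_+)$. By Lemma~\ref{lem:arc}, the ratios in Proposition~\ref{prop:basic}\,d) lie between $1$ and $\exp(C/(C_0-z_0-2))$. Fix $C_0$ so that this bound is at most $\beta$. Then
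\[
D_\nu u(y)=\gamma_\nu\omega N_+^{-3}\,Y\bigl((\zeta+z_0)/N_+\bigr)=\sigma u(y)+O(\sigma/N).
\]

If $y<3$, then $Z$ is bounded on $[y-2,y+2]\cap\Gamma$, uniformly in $y$. Since $Y''(0)=0$, on this set
\[
u=1+Y'(0)Z/N_+ +O(\sigma).
\]
Lemma~\ref{lem:corner} and Proposition~\ref{prop:basic}\,a),\,b) give $D_\nu u(y)=O(\sigma)$. If $y>N_+-C_0$, then $u=-\chi+O(\sigma)$ on $[y-2,y+2]\cap\Gamma$, because $Y'(1)=Y''(1)=0$. The same conclusion follows. This proves \eqref{eq:onearc}.

\emph{Step 2: gluing.} Let $L=\lceil C_1\log N\rceil$. Take $C_1$ so large that $\chi^L\le\sigma$ and $\tau^L\le\sigma$, for the values of $\tau$ belonging to both $\nu$ and $1-\nu$. For $b=0,\dots,L-1$, the $b$-th block consists of the points
\[
y=b(N_++2L)+L+y',\qquad y'\in\Gamma,\quad-L\le y'<N_++L .
\]
On this block set
\[
U(y)=(-\chi)^bu(y'),\qquad
\Phi(y)=\begin{cases}(-\chi)^b\,\dfrac{N_+}\omega\,Y''\Bigl(\dfrac{y'+z_0}{N_+}\Bigr),&0\le y'+z_0\le N_+,\\[1ex]0,&\text{otherwise}.\end{cases}
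\]
To the right of the last block set $U=\Phi=0$. Carry out the same construction with $1-\nu$ in place of $\nu$, and call the results $U^-$ and $\Phi^-$. For $y<0$ put $U(y)=U^-(-y)$ and $\Phi(y)=-\Phi^-(-y)$. By Proposition~\ref{prop:basic}\,c), the estimates on the two half-lines are alike, so we give them for $y\ge0$.

Within distance $4$ of the left end of block $b$, on both sides, we have $U=(-\chi)^b(1+O(\sigma))$. This includes $b=0$. Hence $D_\nu U=O(\chi^b\sigma)$ within distance $2$ of that end. Within distance $4$ of the right end of the last block we have $|U|\le\chi^L\le\sigma$. Hence $D_\nu U=O(\sigma)$ within distance $2$ of it. At all other points of the blocks, \eqref{eq:onearc} applies with the factor $\chi^b$.

Since $Y''(0)=Y''(1)=0$, the formula for $\Phi$ defines a continuous function of a real variable. It has Lipschitz constant $O(\chi^b)$ on block $b$, and vanishes near the ends of the block. Near a regular point its derivative is $U$, because $Y'''=\omega Y$, and its second derivative is $O(\chi^b/N)$.

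\emph{Step 3: norms.} Define $E=C\chi^b/N$ at the regular points of block $b$, and $E=C\chi^b$ at its other points. Put $E=0$ outside the blocks. Then add $C$ at the points within distance $3$ of the outer end of the last block. For $C$ large, Step 2 gives \eqref{eq:p1} and \eqref{eq:p2}.

Each block has $O(N)$ regular points and $O(L)$ other points. Therefore
\[
|E|_p^p\le C\sum_{b\ge0}\chi^{bp}(N^{1-p}+L)+C\le C\log N .
\]
The same geometric sum gives $|U|_p\le CN^{1/p}$ and $|\Phi|_p\le CN^{1+1/p}\le CN^2$. Finally, $U\ge1/2$ on an interval of length $cN$ in block $0$, which gives the lower bound for $|U|_p$.
\end{proof}

\begin{Asmpt}\label{as:2}
There are an index $i$ and a non-empty open interval $\mathcal I\subset(0,l)$ on which:
\begin{enumerate}
\item[(i)] $\lambda_i$ is constant and $\nu:=\rho|\lambda_i|\in\{1/3,1/2,2/3\}$;
\item[(ii)] $\lambda_r(x)\ne\lambda_i$ for all $r\ne i$;
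\item[(iii)] $\Pi$ is Lipschitz.
\end{enumerate}
\end{Asmpt}

\begin{Thm}[Lower bound for the gain]\label{thm:neg}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, let $S=S_\beta$ with $1<\beta\le2$, and let $K$ be arbitrary. For every $T>0$ and $1\le p<\infty$ there is $c>0$ such that, for all sufficiently small $\dx$,
\begin{equation}\label{eq:lower}
G_p(\dx,T)\ge c\,\dx^{-\frac1{3p}}\,|\log\dx|^{-1-\frac4{3p}} .
\end{equation}
In particular $G_2(\dx,T)\ge c\,\dx^{-1/6}|\log\dx|^{-5/3}$, and the scheme is not mesh-uniformly ISS in $L^p$ for any finite $p$.
\end{Thm}

\begin{proof}
We prescribe the trajectory and read off the disturbance from \eqref{eq:scheme}.

\emph{Step 1: parameters.} By reflection we may assume $\lambda_i>0$. Shrink $\mathcal I$ so that the differences $\lambda_r-\lambda_i$, $r\ne i$, are bounded away from zero. Let $x_{j_0}$ be a cell centre nearest to the midpoint of $\mathcal I$. Fix $T_0\in(0,T]$ with $\lambda_iT_0\le|\mathcal I|/4$, and put
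\[
n_*=\lfloor T_0/\dt\rfloor,\qquad\sigma=\frac{4\dt}{T_0}\log J,\qquad N=\sigma^{-1/3}.
\]
Then $N$ is comparable to $(J/\log J)^{1/3}$, and $\dx\le\sigma=N^{-3}$ on fine meshes. Take $U,\Phi,E,H$ from Lemma~\ref{lem:pulse}.

Let $\mathbf e_i$ be the $i$-th unit vector. Define a Lipschitz function $\mathbf v:\mathcal I\to\R^k$ by
\[
v_i=0,\qquad v_r(x)=\frac{\Pi_{ri}(x)}{\nu-\rho\lambda_r(x)}\quad(r\ne i).
\]
For $0\le n\le n_*$ set
\[
X_j^n=U(y_j^n)\,\mathbf e_i+\dt\,\Phi(y_j^n)\,\mathbf v(x_j),\qquad y_j^n=j-j_0-\nu n\in\Gamma .
\]
Since $H\dx\to0$, these grid functions are supported in a fixed compact subset of $\mathcal I$. Their ghost values vanish for every $K$.

\emph{Step 2: one time step.} Let $\pi_n=\Pi_{ii}(x_{j_0}+\lambda_it^n)$. Write $\mathcal R$ for any grid function with $|\mathcal R|_p\le C\sigma(\log J)^{1/p}$. We claim that, for $n<n_*$,
\begin{equation}\label{eq:quasi}
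(I-\dt\,\Pi_j)(\mathcal TX^n)_j=(1+\sigma-\dt\,\pi_n)X_j^{n+1}+\mathcal R_j .
\end{equation}
Put $y=y_j^{n+1}$, so that $y_j^n=y+\nu$. By \eqref{eq:p1}, the $i$-th component of $(\mathcal TX^n)_j$ is
\[
U(y)+D_\nu U(y)=(1+\sigma)U(y)+\mathcal R_j .
\]
For $r\ne i$ and integers $|z|\le2$, inequality \eqref{eq:p2} shows that the $r$-th component of $X^n_{j+z}$ is
\[
\dt\,v_r(x_j)\bigl(\Phi(y)+(\nu+z)U(y)\bigr)+O\bigl(\dx\,E(y)+\dx^2|\Phi(y+\nu+z)|\bigr).
\]
The error is of type $\mathcal R$, because $\dx\le\sigma$ and $\dx N^2\le1$. The main term is affine in $z$. By Proposition~\ref{prop:basic}\,a),\,b), or their mirror images, the $r$-th component of $(\mathcal TX^n)_j$ is
\[
\dt\,v_r(x_j)\bigl(\Phi(y)+(\nu-\rho\lambda_r(x_{j\mp1}))U(y)\bigr)+\mathcal R_j
=\dt\,v_r(x_j)\Phi(y)+\dt\,\Pi_{ri}(x_j)U(y)+\mathcal R_j .
\]
Collecting the components, we obtain
\[
(\mathcal TX^n)_j=X_j^{n+1}+\bigl(\sigma-\dt\,\Pi_{ii}(x_j)\bigr)U(y)\mathbf e_i+\dt\,U(y)\,\Pi_j\mathbf e_i+\mathcal R_j .
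\]
By \eqref{eq:p3}, both $X^{n+1}$ and $\mathcal TX^n$ differ from $U\mathbf e_i$ by $O(1)$ in $\ell^p$. Multiplication by $I-\dt\,\Pi_j$ therefore cancels the term $\dt\,U\,\Pi_j\mathbf e_i$, up to an error $\mathcal R$. Replacing $\Pi_{ii}(x_j)$ by $\pi_n$ costs $O(\dx^2HN^{1/p})=O(\sigma)$ in $\ell^p$. Replacing $(\sigma-\dt\,\pi_n)U\mathbf e_i$ by $(\sigma-\dt\,\pi_n)X^{n+1}$ also costs $O(\sigma)$. This proves \eqref{eq:quasi}.

\emph{Step 3: the trajectory.} Define
\begin{equation}\label{eq:amp}
A_0=0,\qquad A_{n+1}=(1+\sigma-\dt\,\pi_n)A_n+\dt,\qquad W^n=A_nX^n .
\end{equation}
On fine meshes $1+\sigma-\dt\,\pi_n\ge e^{\sigma/2}$, because $\sigma\to0$ and $\sigma/\dt\to\infty$. Hence $A_n$ increases, and
\[
A_*:=A_{n_*}\ge\dt\,e^{\sigma(n_*-1)/2}\ge c\,\dt\,J^2\ge cJ .
\]
The matrices $I-\dt\,\Pi_j$ have uniformly bounded inverses. So for each $n<n_*$ there is a unique $\Psi^n$ for which \eqref{eq:scheme} holds. By the homogeneity of $\mathcal T$ and \eqref{eq:quasi},
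\[
\dt\,(I-\dt\,\Pi_j)\Psi_j^n=\dt\,X_j^{n+1}-A_n\mathcal R_j .
\]
Since $\sigma/\dt=O(\log J)$ and $N^{1/p}\le CA_*$, it follows that
\[
|\Psi^n|_p\le CN^{1/p}+CA_*(\log J)^{1+1/p}\le CA_*(\log J)^{1+1/p}.
\]
On the other hand $W^0=0$ and $|W^{n_*}|_p\ge cA_*N^{1/p}$. The scheme is homogeneous in $(W,\Psi)$, so we may normalise the disturbance. This gives
\[
G_p(\dx,T)\ge cN^{1/p}(\log J)^{-1-1/p},
\]
which is \eqref{eq:lower}.
\end{proof}

\begin{Rk}
For $p=2$, normalise the trajectory so that $\|W^{n_*}\|_2=1$, and regard the disturbances as piecewise constant functions, equal to zero after $t^{n_*}$. They depend on the mesh, and tend to zero in $L^\infty(0,T;L^2)$. The corresponding exact solutions of \eqref{eq:pde}--\eqref{eq:bc} with zero initial data then tend to zero in $C([0,T];L^2)$, while the numerical solutions do not. The pulse never meets the boundary, so a different local boundary closure would not help.
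\end{Rk}

\begin{Cc}[The threshold in Sweby's family]\label{cor:threshold}
Let Assumptions~\ref{as:1} and \ref{as:2} hold with $\mathrm{CFL}<1$, and let the matrices \eqref{eq:H1} and \eqref{eq:H2} satisfy the conditions of Theorem~\ref{thm:pos}. For $1\le\beta\le2$, the scheme with $S=S_\beta$ is mesh-uniformly ISS in $L^2$ if and only if $\beta=1$. For $\beta>1$ there are no functionals $\mathcal L_{\dx}$, quadratic or otherwise, which satisfy
\[
c\|W\|_2^2\le\mathcal L_{\dx}(W)\le C\|W\|_2^2,\qquad
\frac{\mathcal L_{\dx}(W^{n+1})-\mathcal L_{\dx}(W^n)}{\dt}\le-\eta\mathcal L_{\dx}(W^n)+C\|\Psi^n\|_2^2
\]
along all solutions on arbitrarily fine meshes, with fixed $c,C,\eta>0$.
\end{Cc}

\begin{proof}
The function $S_1$ satisfies \eqref{eq:quad}, so Theorem~\ref{thm:pos} applies for $\beta=1$. For $\beta>1$, either mesh-uniform ISS or the existence of such functionals would bound $G_2(\dx,T)$ along a sequence $\dx\to0$. This contradicts Theorem~\ref{thm:neg}.
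\end{proof}

\section{Applications and results}\label{sec:app}

We return to the two examples of \cite{BW}, with $l=1$. We shall use the standard incremental form of a TVD step \cite{Harten,Sweby}. For $S=S_\beta$ and $d_j\ne0$, the ratios $s_j/d_j$ and $s_{j-1}/d_j$ lie in $[0,2]$. For $d_j=0$ both slopes vanish. Hence \eqref{eq:step} can be written as
\begin{equation}\label{eq:harten}
\widehat w_j=(1-\vartheta_j)w_j+\vartheta_jw_{j-1},\qquad\nu_j^2\le\vartheta_j\le1 .
\end{equation}

\subsection{A Linear $2\times2$ System}

Take the speeds $\lambda_1=1$, $\lambda_2=-1$ and the feedback matrix of \cite[Section~4.1]{BW},
\[
K=\begin{bmatrix}0&k_{12}\\k_{21}&0\end{bmatrix},\qquad k_{12}=k_{21}=\tfrac12,
\]
and let $\Pi=0$. Both Courant numbers equal $\nu=\mathrm{CFL}$. For $P=\diag\{e^{-\mu x},e^{\mu x}\}$, the conditions on \eqref{eq:H1} and \eqref{eq:H2} hold when $\xi+\eta<\mu\le\log2$. With the values $\mu=0.575$ and $\xi=0.125$ of \cite{BW}, every concave limiter thus satisfies \eqref{eq:lyap} on fine meshes, for any $\eta<0.45$ and $\nu<1$. This matches the limit of the rates tabulated there for the upwind scheme.

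For superbee, the outcome depends on the norm.

\begin{Prop}
For this system, let $S=S_\beta$ with $1<\beta\le2$, and let $\nu\in\mathcal N$. For $1\le p\le\infty$, the scheme is mesh-uniformly ISS in $L^p$ if and only if $p=\infty$. For every $T>0$ and all sufficiently small $\dx$,
\[
c\,\dx^{-1/6}|\log\dx|^{-5/3}\le G_2(\dx,T)\le C\dx^{-1/2}.
\]
\end{Prop}

\begin{proof}
Theorem~\ref{thm:neg} gives the lower bound and the failure for finite $p$. Let $g_j=1+(j+1)\dx$, so that $g_{-1}=1$ and $g_{J-1}=2$. Put
\[
m^n=\max_{0\le j\le J-1}\frac{\max\{|w^n_{1,j}|,\ |w^n_{2,J-1-j}|\}}{g_j}.
\]
Both ghost values are bounded in modulus by $m^ng_{-1}$. By \eqref{eq:harten} and its mirror image,
\[
m^{n+1}\le(1-\nu^2\dx/2)\,m^n+\dt\,\|\Psi^n\|_\infty .
\]
Since $\dt=\nu\dx$, this gives
\[
\|W^n\|_\infty\le2e^{-\nu t^n/2}\|W^0\|_\infty+\frac4\nu\max_{s<n}\|\Psi^s\|_\infty .
\]
The upper bound for $G_2$ follows from $\|W\|_2\le\sqrt2\|W\|_\infty$ and $\|\Psi\|_\infty\le\dx^{-1/2}\|\Psi\|_2$.
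\end{proof}

In this example the undisturbed scheme decays exponentially, and tests with a fixed bounded disturbance remain bounded under refinement. Such tests cannot reveal the divergence of the $L^2$ gain.

\begin{Rk}
Only one family needs a Courant number in $\mathcal N$. For any $\mathrm{CFL}\in[1/3,1]$, including the values $0.75$ and $1$ used in \cite{BW}, Theorem~\ref{thm:neg} applies to the speeds $\lambda_1=1$ and $\lambda_2=-1/(3\,\mathrm{CFL})$ with any Lipschitz $\Pi$.
\end{Rk}

\subsection{The Saint-Venant Equations with Rainfall}

In \cite[Section~4.2]{BW} the Saint-Venant equations are linearised at a uniform subcritical flow of depth $h^*=2$ and velocity $u^*=3$. The result is \eqref{eq:pde} with constant speeds $\lambda_1\approx7.43$ and $\lambda_2\approx-1.43$, an off-diagonal matrix $K$, and
\[
\Pi=\begin{bmatrix}a&b\\a&b\end{bmatrix},\quad a,b>0,\qquad\Psi=-\frac R{h^*}\begin{bmatrix}\lambda_2\\\lambda_1\end{bmatrix}.
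\]
The scalar $R(x,t)$ is the intensity of rainfall, or of evaporation where it is negative.

For $P=\diag\{ae^{-\mu x},be^{\mu x}\}$ and $\mathbf z=(ae^{-\mu x/2},be^{\mu x/2})^\top$, we have
\[
-(\Lambda P)'\ge\mu|\lambda_2|P,\qquad\Pi^\top P+P\Pi=2\mathbf z\mathbf z^\top+O(\mu^2).
\]
For small $\mu>0$ and suitable $\xi,\eta>0$, the conditions on \eqref{eq:H1} and \eqref{eq:H2} therefore hold whenever
\[
k_{12}^2\le\frac{|\lambda_2|b}{\lambda_1a},\qquad k_{21}^2<\frac{\lambda_1a}{|\lambda_2|b}.
\]
For these feedbacks and $\mathrm{CFL}<1$, concave limiters give mesh-uniform ISS in $L^2$.

Theorem~\ref{thm:neg} applies for $\mathrm{CFL}\in\mathcal N$, but it allows a general vector disturbance. We show that the scalar $R$ alone suffices.

\begin{Prop}
For this system, let $S=S_\beta$ with $1<\beta\le2$, let $\mathrm{CFL}\in\mathcal N$, and let $k_{12},k_{21}$ be arbitrary. The bound \eqref{eq:lower} with $p=2$ remains true if the disturbances are restricted to $\Psi_j^n=-R_j^n(\lambda_2,\lambda_1)^\top/h^*$ with $R_j^n\in\R$.
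\end{Prop}

\begin{proof}
Use the notation of the proof of Theorem~\ref{thm:neg}, with $i=1$, $\mathcal I=(0,1)$ and $p=2$. Take $T_0$ so small that $n_*\le j_0/2$ on fine meshes. Prescribe $w^n_{1,j}=A_nU(y_j^n)$ and $w_2^0=0$, and put
\[
r^n=\frac{w_1^{n+1}-(1-a\dt)T_\nu w_1^n}{\dt},\qquad\Theta=A_*(\log J)^{3/2}.
\]
By \eqref{eq:p1}, \eqref{eq:p3} and \eqref{eq:amp}, $|r^n|_2\le C\Theta$. Both $r_j^n$ and $(T_\nu w_1^n)_j$ are $O(\Theta)$, and both vanish for $|y_j^{n+1}|\ge H$.

Choose $R^n$ so that the first row of \eqref{eq:scheme} holds, and let the second row define $w_2^{n+1}$. As long as the ghost values vanish, the first row reads
\begin{equation}\label{eq:rain}
\bigl(|\lambda_2|/h^*+O(\dt)\bigr)R_j^n=r_j^n+b\,\widehat w^{\,n}_{2,j},
\end{equation}
which determines $R^n$. By the mirror image of \eqref{eq:harten}, the second row gives
\begin{equation}\label{eq:second}
|w_{2,j}^{n+1}|\le(1+C\dt)\max\{|w^n_{2,j}|,|w^n_{2,j+1}|\}+C\dt\,\Theta\,\mathbf 1_{\{|y_j^{n+1}|<H\}}.
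\end{equation}
The support of $w_2$ thus spreads to the left by at most one cell per step. It does not reach the cell $j=0$ for $n\le n_*$, so the ghost values do vanish.

Let $g(y)=\min\{\max(H+1-y,0),\,2H+2\}$. This function is non-increasing, and $g(y+\nu)=g(y)-\nu$ for $|y|<H$. Induction in \eqref{eq:second} yields
\[
|w^n_{2,j}|\le\nu^{-1}C\dt\,\Theta\,(1+C\dt)^n\,g(y_j^n).
\]
Hence $|w_2^n|_2\le C\Theta J^{-1/2}H\le\Theta$ on fine meshes. By \eqref{eq:rain}, $|R^n|_2\le C\Theta$. Since $|w_1^{n_*}|_2\ge cA_*N^{1/2}$, the gain is at least $cN^{1/2}(\log J)^{-3/2}$, as required.
\end{proof}

\section{Conclusion}

We have examined how far the discrete ISS theory for the upwind scheme extends to flux-limited schemes. Under the continuous Lyapunov conditions and a strict CFL condition, it extends to every concave limiter on fine meshes. Under Assumption~\ref{as:2} it fails for superbee, and for every member of Sweby's family other than minmod: the $L^2$ gain grows at least like $\dx^{-1/6}$, up to a logarithm, for every feedback matrix. The TVD property and formal second-order accuracy are therefore not sufficient for mesh-uniform $L^2$ ISS.

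Two questions remain open. First, the lower bound has been proved only when one family has Courant number $1/3$, $1/2$ or $2/3$. The rest of the argument would apply to any other rational $\nu\in(0,1)$ for which corners as in Lemma~\ref{lem:corner} exist at both $\nu$ and $1-\nu$. Second, we do not know whether the exponent $1/6$ is sharp. For the linear test problem, the upper bound proved here has exponent $1/2$.

\begin{thebibliography}{99}

\bibitem{AG} N.~Aguillon and P.-A.~Guih\'eneuf. Dynamical behavior of a nondiffusive scheme for the advection equation. \emph{Confluentes Math.}, 12(1):3--29, 2020.

\bibitem{BCHL} M.~Bambach, S.~Chu, M.~Herty, and Y.~Lin. A Bayesian approach to feedback control for hyperbolic balance laws. arXiv:2602.00244, 2026.

\bibitem{BH} M.~K. Banda and M.~Herty. Numerical discretization of stabilization problems with boundary controls for systems of hyperbolic conservation laws. \emph{Math. Control Relat. Fields}, 3(2):121--142, 2013.

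\bibitem{BW} M.~K. Banda and G.~Weldegiyorgis. A boundary feedback analysis for input-to-state-stabilisation of non-uniform linear hyperbolic systems of balance laws with additive disturbances. arXiv:2006.04553, 2020.

\bibitem{BWvisc} M.~K. Banda and G.~Y. Weldegiyorgis. The effect of artificial viscosity on numerical boundary feedback control of linear hyperbolic systems. arXiv:2006.02484, 2020.

\bibitem{BC} G.~Bastin and J.-M. Coron. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.

\bibitem{Despres} B.~Despr\'es. Quadratic stability of flux limiters. \emph{ESAIM Math. Model. Numer. Anal.}, 57(2):395--422, 2023.

\bibitem{DKL} B.~Despr\'es, S.~Kokh, and F.~Lagouti\`ere. Sharpening methods for finite volume schemes. arXiv:1608.02719, 2016.

\bibitem{DL} B.~Despr\'es and F.~Lagouti\`ere. Contact discontinuity capturing schemes for linear advection and compressible gas dynamics. \emph{J. Sci. Comput.}, 16(4):479--524, 2001.

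\bibitem{GS} S.~G\"ottlich and P.~Schillen. Numerical discretization of boundary control problems for systems of balance laws: feedback stabilization. \emph{Eur. J. Control}, 35:11--18, 2017.

\bibitem{Harten} A.~Harten. High resolution schemes for hyperbolic conservation laws. \emph{J. Comput. Phys.}, 49(3):357--393, 1983.

\bibitem{LeVeque} R.~J. LeVeque. \emph{Finite Volume Methods for Hyperbolic Problems}. Cambridge University Press, 2002.

\bibitem{PM} C.~Prieur and F.~Mazenc. ISS-Lyapunov functions for time-varying hyperbolic systems of balance laws. \emph{Math. Control Signals Systems}, 24:111--134, 2012.

\bibitem{Roe} P.~L. Roe. Some contributions to the modelling of discontinuous flows. In \emph{Large-Scale Computations in Fluid Mechanics}, Lectures in Appl. Math. 22. Amer. Math. Soc., 1985.

\bibitem{RB} P.~L. Roe and M.~J. Baines. Asymptotic behaviour of some non-linear schemes for linear advection. In \emph{Proceedings of the Fifth GAMM Conference on Numerical Methods in Fluid Mechanics}. Vieweg, 1984.

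\bibitem{Sweby} P.~K. Sweby. High resolution schemes using flux limiters for hyperbolic conservation laws. \emph{SIAM J. Numer. Anal.}, 21(5):995--1011, 1984.

\bibitem{WB} G.~Y. Weldegiyorgis and M.~K. Banda. An analysis of the input-to-state-stabilisation of linear hyperbolic systems of balance laws with boundary disturbances. arXiv:2006.02492, 2020.

\end{thebibliography}

\end{document}
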